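# A Short Regret Proof for Bandit Online Learning on Graphs via an Exact Error Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhao and Gao state an $O(\sqrt T\log T)$ regret bound for MOLG-B, a bandit algorithm that classifies the nodes of a graph. We derive this bound, with its original constants, from one algebraic identity and one scalar supermartingale per class. The published statement needs a correction, because it places no condition on the margin parameter $\phi$ that decides when an update is skipped. We show that the regret can be linear whenever $\phi$ is below a small multiple of $T$. For features bounded away from zero, our proof covers every $\phi$ above a larger multiple of $T$. It also covers a modified rule that skips updates safely. The same identity proves their full-information mistake bound in a few lines.

## 1 Introduction

In bandit node classification, a learner guesses the class of each arriving node and learns only whether the guess was right. The main result of [Yang *et al.*, 2018], their Theorem 4, bounds the regret of an upper-confidence algorithm, MOLG-B, for this problem. The difficult step in such a bound is to show that the confidence intervals are valid. Their proof is deferred to a website, which we have not consulted. They describe it as building on [Crammer and Gentile, 2013; Dekel *et al.*, 2010], where an online regression bound is combined with a Freedman-type inequality. An earlier approach follows the estimation error from round to round and controls it by Freedman's inequality and an induction [Dani *et al.*, 2008]. The standard approach today integrates a family of supermartingales against a Gaussian measure [Abbasi-Yadkori *et al.*, 2011]. Another combines the regret bound of an auxiliary forecaster with a martingale bound [Abbasi-Yadkori *et al.*, 2012; Chen *et al.*, 2026].

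We follow the same error as [Dani *et al.*, 2008], but compute its increment exactly. With the weights of [Moroshko and Crammer, 2014], which MOLG-B uses, the increment is $2\eta g-g^2$ plus a term that sums to at most a multiple of a log-determinant. Here $\eta$ is the noise and $g$ is the current estimation error at the node. The negative square is exactly what Hoeffding's lemma requires, so we need no Freedman inequality, Gaussian integral or auxiliary regret bound. Offsetting noise by a negative square is a known device, and the closest use we know is in [Chen *et al.*, 2026, Section 5]. The passage from confidence intervals to regret is the usual optimism and determinant argument [Dani *et al.*, 2008].

Theorem 4 cannot be proved word for word, because it is false for general $\phi$. The printed algorithm keeps all negative feedback but discards some positive feedback, which biases its estimates. We prove the stated bound under a condition on the update rule (Section 3.3). We then show that the resulting restriction on $\phi$ is necessary up to a constant factor (Section 4). A second, minor correction concerns noise-free labels with loss bound $\gamma<1$.

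**Notation.** We write $|\mathbf A|$ for the determinant, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a vector or matrix $\mathbf B$, let $\|\mathbf B\|^2_{\mathbf A^{-1}}=\mathrm{tr}(\mathbf B^\top\mathbf A^{-1}\mathbf B)$.

## 2 Framework of Node Classification

Take a connected weighted graph. Let $\lambda_1,\dots,\lambda_d$ be the smallest nonzero eigenvalues of its Laplacian, with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_d$. Each node is represented by its column of
$$\mathbf X=[\mathbf v_1/\sqrt{\lambda_1},\dots,\mathbf v_d/\sqrt{\lambda_d}]^\top .$$
In round $t\le T$ the learner receives a node $\mathbf x_t\in\mathbb R^d$, which may depend on the past, and predicts its class $y_t\in[K]$. As in [Yang *et al.*, 2018], we assume $\|\mathbf x_t\|\le1$ and use a regularization parameter $b>1$. Throughout,
$$c=\frac b{b-1}.$$

## 3 Analysis of Online Learning on Graphs

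### 3.1 Adaptive Weights

For $\mathbf A\succeq b\mathbf I$ and $\|\mathbf x\|\le1$, define
$$q=\mathbf x^\top\mathbf A^{-1}\mathbf x,\qquad a=\frac1{1-q},\qquad \tilde{\mathbf A}=\mathbf A+a\mathbf x\mathbf x^\top,\qquad \sigma=\tfrac12a^2\,\mathbf x^\top\tilde{\mathbf A}^{-1}\mathbf x. \tag{1}$$
Since $0\le q\le1/b$, we have $1\le a\le c$.

**Lemma 1** *We have $|\tilde{\mathbf A}|=a|\mathbf A|$, $\ \tilde{\mathbf A}^{-1}\mathbf x=(1-q)\mathbf A^{-1}\mathbf x$, and*
$$q\le\log a,\qquad 2\sigma=aq=a-1\le c\log a. \tag{2}$$
*For $\mathbf B\in\mathbb R^{d\times m}$, $\mathbf y\in\mathbb R^m$ and $\mathbf g=\mathbf B^\top\mathbf A^{-1}\mathbf x$,*
$$\|\mathbf B+a\mathbf x\mathbf y^\top\|^2_{\tilde{\mathbf A}^{-1}}=\|\mathbf B\|^2_{\mathbf A^{-1}}+2\,\mathbf y\cdot\mathbf g-\|\mathbf g\|^2+(a-1)\|\mathbf y\|^2. \tag{3}$$

**Proof.** Because $1+aq=a$, the rank-one update formulas read $|\tilde{\mathbf A}|=a|\mathbf A|$ and $\tilde{\mathbf A}^{-1}=\mathbf A^{-1}-\mathbf A^{-1}\mathbf x\mathbf x^\top\mathbf A^{-1}$. The second gives the formulas for $\tilde{\mathbf A}^{-1}\mathbf x$ and $\sigma$. The inequalities in (2) follow from $q\le-\log(1-q)$ and $a\le c$. Expanding the square on the left of (3) gives three terms, equal to $\|\mathbf B\|^2_{\mathbf A^{-1}}-\|\mathbf g\|^2$, $\ 2\,\mathbf y\cdot\mathbf g$ and $2\sigma\|\mathbf y\|^2$. □

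### 3.2 Learning with Full Feedback

As a first use of (3), we prove Theorem 3 of [Yang *et al.*, 2018] by the potential argument for the second-order Perceptron [Cesa-Bianchi *et al.*, 2005]. The bandit proof does not depend on this subsection.

The algorithm MOLG-F starts from $(\mathbf A,\mathbf B)=(b\mathbf I,\mathbf 0)$. In round $t$ it evaluates (1) at $\mathbf x_t$ and predicts the class with the largest entry of $\mathbf f_t=\mathbf B^\top\tilde{\mathbf A}^{-1}\mathbf x_t$. The label vector $\mathbf y_t$ is $+1$ at the true class, $-1$ at the highest-scoring other class and $0$ elsewhere. The state becomes $(\tilde{\mathbf A},\mathbf B+a_t\mathbf x_t\mathbf y_t^\top)$ on the $M$ mistaken rounds and on the $D$ correct rounds with $\mathbf f_t\cdot\mathbf y_t<\sigma_t$. Let $\mathcal Z$ be the set of these rounds and $(\mathbf A_{\mathcal Z},\mathbf B_{\mathcal Z})$ the final state.

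**Theorem 1** *Let $\tilde{\mathcal L}(z)=\max(0,1-z)$. For every node-label sequence and every $\mathbf U\in\mathbb R^{d\times K}$,*
$$M\le\sum_{t\in\mathcal Z}a_t\tilde{\mathcal L}(\mathbf y_t\cdot\mathbf U^\top\mathbf x_t)+\tfrac12\mathrm{tr}(\mathbf U^\top\mathbf A_{\mathcal Z}\mathbf U)+c\log|\mathbf A_{\mathcal Z}/b|-D .$$

**Proof.** At an update, (3) applies with $\mathbf g=a_t\mathbf f_t$ and $\|\mathbf y_t\|^2=2$. Since $\mathbf f_t\cdot\mathbf y_t\le\sigma_t$,
$$\mathbf y_t\cdot\mathbf g-\tfrac12\|\mathbf g\|^2\le\min\{\tfrac12a_t(a_t-1),\,1\}\le a_t-1\le c\log a_t .$$
Summing (3) gives $\frac12\|\mathbf B_{\mathcal Z}\|^2_{\mathbf A_{\mathcal Z}^{-1}}\le c\log|\mathbf A_{\mathcal Z}/b|+\sum_{t\in\mathcal Z}(a_t-1)$. Insert this into
$$\sum_{t\in\mathcal Z}a_t\big(1-\tilde{\mathcal L}(\mathbf y_t\cdot\mathbf U^\top\mathbf x_t)\big)\le\mathrm{tr}(\mathbf U^\top\mathbf B_{\mathcal Z})\le\tfrac12\mathrm{tr}(\mathbf U^\top\mathbf A_{\mathcal Z}\mathbf U)+\tfrac12\|\mathbf B_{\mathcal Z}\|^2_{\mathbf A_{\mathcal Z}^{-1}}$$
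and use $|\mathcal Z|=M+D$. □

### 3.3 Learning with Bandit Feedback

**Model.** There is a matrix $\mathbf U=[\mathbf u^1,\dots,\mathbf u^K]$ such that, given the past and $\mathbf x_t$, the label equals $i$ with probability $p_t^i=(1+\Delta_t^i)/2$, where $\Delta_t^i=\mathbf u^{i\top}\mathbf x_t$. Almost surely, $\ell_t(\mathbf U)=\|\mathbf U^\top\mathbf x_t-\mathbf y_t\|^2\le\gamma$. In this subsection we use only that the label vector $\mathbf y_t$ is $+1$ at the true class. The regret is
$$R_T=\sum_{t\le T}r_t,\qquad r_t=\tfrac12\big(\max_i\Delta_t^i-\Delta_t^{\hat y_t}\big)\in[0,1].$$

**Algorithm.** MOLG-B keeps a pair $(\mathbf A^i,\mathbf b^i)$ for each class, initially $(b\mathbf I,\mathbf 0)$. Round $t$ has three steps.

1. For each $i$, evaluate (1) at $(\mathbf A_{t-1}^i,\mathbf x_t)$. Set $\hat\Delta_t^i=\mathbf x_t^\top(\tilde{\mathbf A}_t^i)^{-1}\mathbf b_{t-1}^i$ and $\epsilon_t^i=\varphi_t^i\sqrt{\sigma_t^i}$, where
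$$(\varphi_t^i)^2=c^2\Big(4(b-1)\|\mathbf U\|_F^2+4\gamma\Lambda_{t-1}^i+144\log\frac{t+4}\delta\Big),\qquad \Lambda_t^i=\log|\mathbf A_t^i/b| .$$
2. Predict the class $k=\hat y_t$ that maximizes $\hat\Delta_t^i+\epsilon_t^i$, breaking ties by a fixed rule. Receive $C_t=+1$ if $k=y_t$ and $C_t=-1$ otherwise.
3. If the update indicator $Z_t$ is $1$, replace the pair of class $k$ by $(\tilde{\mathbf A}_t^k,\ \mathbf b_{t-1}^k+a_t^kC_t\mathbf x_t)$. Nothing else changes.

The original pseudocode writes $y_t$ in step 3. We read this as $C_t$, the only feedback available. The printed update rule has a margin parameter $\phi$, distinct from the width $\varphi_t^i$:
$$Z_t=1\iff C_t=-1\ \text{ or }\ \hat\Delta_t^k<\phi\,\sigma_t^k. \tag{4}$$

Put $\tau=T/(Kdb)$. The $Kd$ eigenvalues of the matrices $\mathbf A_T^i/b$ have average at most $1+c\tau$. So for any update rule, Lemma 1 and the AM–GM inequality give
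$$\Lambda:=\sum_i\Lambda_T^i=\sum_{t:Z_t=1}\log a_t^{\hat y_t}\le Kd\log(1+c\tau). \tag{5}$$

**Definition 1** *An update rule is admissible if, almost surely, (i) $Z_t$ is determined by the past and $\mathbf x_t$, and (ii) $Z_t=0$ only when $\Delta_t^k\ge0$ or $\hat\Delta_t^k\ge\epsilon_t^k$.*

Always updating is admissible, and Corollary 1 gives further cases. We use two textbook facts.

- *Hoeffding's lemma:* if $\eta$ has mean zero and lies in an interval of length $2$, then $\mathbb E\,e^{g\eta-g^2/2}\le1$ for every real $g$.
- *Ville's inequality:* a nonnegative supermartingale started at $1$ ever exceeds $1/\beta$ with probability at most $\beta$.

**Lemma 2** *Let $\delta\in(0,1)$. Under condition (i), with probability at least $1-\delta$ we have $|\hat\Delta_t^i-\Delta_t^i|\le\epsilon_t^i$ for all $t$ and $i$.*

**Proof.** Fix a class $i$ and omit its superscript. Let
$$\boldsymbol\xi_t=\mathbf b_t-\mathbf A_t\mathbf u,\qquad E_t=\|\boldsymbol\xi_t\|^2_{\mathbf A_t^{-1}},\qquad g_t=\mathbf x_t^\top\mathbf A_{t-1}^{-1}\boldsymbol\xi_{t-1}.$$
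An update of this class adds $a_t\eta_t\mathbf x_t$ to $\boldsymbol\xi$, where $\eta_t=C_t-\Delta_t$. If $y_t=i$, then $|\eta_t|=1-\Delta_t^{y_t}$. Otherwise $|\eta_t|=2p_t^i\le2(1-p_t^{y_t})=1-\Delta_t^{y_t}$. In both cases $\eta_t^2\le\ell_t(\mathbf U)\le\gamma$.

Sum (3) over the rounds $s\le t$ in which class $i$ is updated, and apply (2):
$$E_t\le b\|\mathbf u\|^2+c\gamma\Lambda_t+2W_t,\qquad W_t=\sum_s\big(\eta_sg_s-\tfrac12g_s^2\big).$$
By (i), both $g_s$ and the presence of round $s$ in this sum are decided before $y_s$ is drawn. Hoeffding's lemma therefore makes $e^{W_t}$ a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $W_t\le\log(K/\delta)$ for all $t$ and all classes.

By Lemma 1, $\hat\Delta_t-\Delta_t=(1-q_t)g_t-q_t\Delta_t$. Convexity and the Cauchy–Schwarz bound $g_t^2\le q_tE_{t-1}$ give
$$(\hat\Delta_t-\Delta_t)^2\le g_t^2+q_t\le q_t(E_{t-1}+1)\le\sigma_t\,(2E_{t-1}+2).$$

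It remains to compare constants. We have $\|\mathbf U\|_F^2\ge\sum_j(2p_1^j-1)^2\ge K-4$, so $4\log K\le2K\le2\|\mathbf U\|_F^2+8$. Hence
$$2E_{t-1}+2\le4b\|\mathbf U\|_F^2+2c\gamma\Lambda_{t-1}+4\log\tfrac1\delta+10\le\varphi_t^2,$$
where the last step uses $c^2(b-1)\ge b$. □

**Theorem 2** *Let $\gamma\ge1$ and $\delta\in(0,1)$, and set*
$$H_1=2(b-1)\|\mathbf U\|_F^2+72\log\frac{T+4}\delta,\qquad H_2=2Kd\gamma\log\Big(1+\frac T{Kdb}\Big).$$
*With probability at least $1-\delta$, MOLG-B with an admissible update rule satisfies*
$$R_T\le\sqrt{c^3T\,H_2(H_1+H_2)}\le\sqrt{\Big(\frac b{b-1}\Big)^3T}\,\Big(\sqrt{H_1H_2}+H_2\Big). \tag{6}$$

**Proof.** Work on the event of Lemma 2. If $Z_t=0$, then (ii) gives $\Delta_t^k\ge0$. Class $k$ then has probability at least $1/2$, so $r_t=0$.

If $Z_t=1$, the choice of $k$ gives $2r_t\le\hat\Delta_t^k+\epsilon_t^k-\Delta_t^k\le2\epsilon_t^k$. Write $q,a$ for $q_t^k,a_t^k$. Since $\sigma_t^k=aq/2$ and $(\varphi_t^k)^2\le2c^2(H_1+2\gamma\Lambda)$,
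$$r_t^2=(1-q)r_t^2+qr_t^2\le\big(\tfrac12(\varphi_t^k)^2+1\big)q\le2c^2(H_1+\gamma\Lambda)\log a .$$
By Cauchy–Schwarz and (5),
$$R_T^2\le c^2T\cdot2\Lambda\cdot(H_1+\gamma\Lambda).$$

Bernoulli's inequality $1+c\tau\le(1+\tau)^c$ and (5) give $2\Lambda\le cH_2$. If $c\le2+\tau$, then also $1+c\tau\le(1+\tau)^2$, so $\gamma\Lambda\le H_2$ and (6) follows. If $c>2+\tau$, then $b<2$, and (6) holds trivially because
$$cH_2\ge2Kd(1+\tau)\log(1+\tau)\ge2Kd\tau>T\ge R_T. \qquad\square$$

**Remark.** The right side of (6) is the bound of [Yang *et al.*, 2018, Theorem 4], with the free index $t$ in their $H_1$ read as $T$.

The condition $\gamma\ge1$ is automatic unless every label is deterministic, since a label with probability in $(0,1/2]$ has loss at least $1$. For $\gamma<1$, the same proof gives (6) with $1$ in place of $\gamma$ in $H_2$. Some such change is needed. Take $K=2$, $d=T=1$, $\mathbf x_1=1$ and $\mathbf U=\pm(1,-1)$. Then $\gamma=0$ is allowed and makes the printed bound zero, yet $R_1=1$ for one of the two signs.

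**Corollary 1** *Theorem 2 applies in each of the following cases.*

*(a) The printed rule (4) is used, and either $\phi=\infty$ (always update), or all $\|\mathbf x_t\|\ge\rho>0$ and $\phi>2(b+cT)/\rho$.*

*(b) The printed rule (4) is used with any $\phi$, and the labels are deterministic.*

*(c) An update is made exactly when the lower confidence bound $\hat\Delta_t^k-\epsilon_t^k$ is negative.*

**Proof.** Case (c) is immediate. In case (b), $C_t$ is determined by $\mathbf x_t$, and $Z_t=0$ forces $\Delta_t^k=1$.

In case (a) we show that no update is skipped. By (3), an update raises $\|\mathbf b^k\|^2_{(\mathbf A^k)^{-1}}$ by $a-(C_t-g)^2\le c$, so this quantity never exceeds $cT$. Also $q=q_t^k\ge\rho^2/(b+cT)$. Therefore
$$\hat\Delta_t^k\le\sqrt{qcT}\le q(b+cT)/\rho<\phi q/2\le\phi\sigma_t^k. \qquad\square$$

Rule (c) keeps the purpose of (4), which is to skip confident rounds. Like the selective sampling rule of [Dekel *et al.*, 2010], it decides before the label is seen.

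## 4 Sensitivity to the Margin Parameter

We now show that the linear growth of $\phi$ in Corollary 1(a) is necessary.

**Theorem 3** *Fix $b>1$ and $\delta\in(0,1)$, and let $K=3$, $d=2$, $\gamma=12$. There are a matrix $\mathbf U$ and a constant $\theta>0$ with the following property. For each $T=3N$, some connected graph has a fixed sequence of $T$ distinct nodes, obeying the model of Section 3.3 with $1/3\le\|\mathbf x_t\|\le1$, such that for every*
$$0\le\phi\le T/(75c^2),$$
*MOLG-B with rule (4) has $R_T\ge\theta T$ with probability $1-o(1)$ as $T\to\infty$.*

**Proof.** *The instance.* There are three phases of $N$ rounds. In phase $m$, every node has feature $\mathbf z_m$. Take $\mathbf u^1=(1.8,0)$ and $\mathbf u^2=\mathbf u^3=(-2.4,-1.5)$.

| Phase | $\mathbf z_m$ | $(p^1,p^2,p^3)$ | $\Delta^1$ | $\Delta^2=\Delta^3$ |
|---|---|---|---|---|
| 1 | $(1/3,\,0)$ | $(0.8,\,0.1,\,0.1)$ | $0.6$ | $-0.8$ |
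| 2 | $(0,\,1/3)$ | $(0.5,\,0.25,\,0.25)$ | $0$ | $-0.5$ |
| 3 | $2\mathbf z_2-\mathbf z_1$ | $(0.2,\,0.4,\,0.4)$ | $-0.6$ | $-0.2$ |

The loss is at most $4K=12$. The idea is that rule (4) holds the estimate of $\Delta^1$ at $\mathbf z_1$ far below $0.6$. Linear extrapolation then overrates class 1 at $\mathbf z_3$.

*The graph.* Let $\mathbf X$ have $n=12N$ columns: $N$ copies of each $\mathbf z_m$ and of its rotations by $90^\circ$, $180^\circ$ and $270^\circ$. Then $\mathbf X\mathbf 1=\mathbf 0$ and $\mathbf X\mathbf X^\top=\kappa\mathbf I$, with $\kappa=14N/9$. Join nodes with columns $\mathbf x,\mathbf x'$ by an edge of weight $\alpha(1+\mathbf x^\top\mathbf x')>0$, where $\alpha=1/(\kappa(n-\kappa))$. The Laplacian is $\alpha(n\mathbf I-\mathbf 1\mathbf 1^\top-\mathbf X^\top\mathbf X)$. Its smallest nonzero eigenvalue is $1/\kappa$, and the eigenspace is spanned by the rows of $\mathbf X$. So the representation of Section 2 is $\mathbf X$, up to an orthogonal change of coordinates that does not affect the algorithm.

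*A typical run.* By the Azuma–Hoeffding inequality, with probability at least $1-6T^2e^{-N^{1/3}/24}$, every class $i$ and every interval $I$ of rounds satisfy
$$\Big|\sum_{s\in I,\ \hat y_s=i}(C_s-\Delta_s^i)\Big|\le N^{2/3}. \tag{7}$$
We claim that (7) forces $R_T\ge\theta T$, for some $\theta>0$ and all large $N$. If not, there is a sequence of runs with $N\to\infty$ and $\phi$ in the stated range that satisfy (7) and have $R_T=o(N)$. All asymptotics below refer to this sequence.

Each suboptimal prediction costs at least $0.2$. Hence class 1 is predicted $N-o(N)$ times in each of phases 1 and 2, and $o(N)$ times in phase 3. Some $j\in\{2,3\}$ is predicted at least $N/2-o(N)$ times in phase 3. Let $t$ be the last round in which $j$ is predicted.

Consider the updates of class $i$ in phase $m$ before round $t$. Let $n_m^i$ be the sum of their weights $a_s^i$. Let $\mu_m^i\in[-1,1]$ be the weighted mean of their feedback, or $0$ if there are none. By (2) and (5), replacing all weights by $1$ changes the sums involved by only $O(\log N)$. Every mistake causes an update, so (7) gives
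$$n_1^1\ge0.2N-o(N),\qquad n_2^1\ge0.5N-o(N),\qquad n_3^j\ge0.3N-o(N).$$
The remaining weights $n_3^1,n_1^j,n_2^j$ are $o(N)$.

*The recorded means.* In phases 1 and 2 the matrices are diagonal. For class 1, the test $\hat\Delta<\phi\sigma$ therefore reads $S<\phi a^2/2$, where $S$ is the running sum of $a_sC_s$ over its updates in the current phase.

- In phase 1, $S$ can rise only while $S<\phi c^2/2\le N/50$. So $S\le N/50+c$, and $\mu_1^1\le0.1+o(1)$.
- In phase 2, all feedback for class 1 is recorded while $S<0$, and this feedback has mean zero. If $S$ ends negative, apply (7) to the rounds after it last became negative. This gives $S\ge-c-N^{2/3}-O(\log N)$, so $\mu_2^1\ge-o(1)$.
- In phase 3, the feedback for class $j$ averages $-0.2+o(1)$. Discarding values $+1$ cannot raise the average, so $\mu_3^j\le-0.2+o(1)$.

*The contradiction.* We have $\hat\Delta_t^i=\mathbf w^{i\top}\mathbf z_3$, where $\mathbf w^i=(\tilde{\mathbf A}_t^i)^{-1}\mathbf b_{t-1}^i$ minimizes
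$$b\|\mathbf w\|^2+a_t^i(\mathbf w^\top\mathbf z_3)^2+\sum_{m=1}^3n_m^i(\mathbf w^\top\mathbf z_m-\mu_m^i)^2 .$$
For $i=1$, a bounded $\mathbf w$ makes the terms $m=1,2$ vanish. The minimum is thus $o(N)$, so $\mathbf w^{1\top}\mathbf z_m=\mu_m^1+o(1)$ for $m=1,2$. The same argument applies to $i=j$ and $m=3$. Hence
$$\hat\Delta_t^1=2\mu_2^1-\mu_1^1+o(1)\ge-0.1-o(1),\qquad \hat\Delta_t^j=\mu_3^j+o(1)\le-0.2+o(1).$$
Finally, $\tilde{\mathbf A}_t^j\succeq n_3^j\mathbf z_3\mathbf z_3^\top$ gives $\sigma_t^j=O(1/N)$, and (5) gives $(\varphi_t^j)^2=O(\log N)$. So $\epsilon_t^j=o(1)$, and for large $N$ class 1 outscores class $j$ in round $t$. This contradicts $\hat y_t=j$. □

**Remark.** On this instance the right side of (6) is $O(\sqrt T\log T)$, so the published statement fails for every fixed finite $\phi\ge0$. By Corollary 1(a), it holds on the same instance once $\phi>6(b+cT)$. For fixed $b$, the two thresholds differ by a constant factor. We do not settle the values between them.

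## 5 Conclusion and Future Work

The identity (3) accounts for both main guarantees of [Yang *et al.*, 2018]. Applied to the labels, it gives the full-information mistake bound as stated. Applied to the noise, it gives the bandit regret bound with the stated constants for every admissible update rule. With noisy labels, the printed rule attains that bound in general only if $\phi$ grows linearly in $T$. It would be useful to know how many updates the rule of Corollary 1(c) saves on real graphs.
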